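\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Comp}{\mathrm{Comp}}

\title{Error Control in Multi-Round Human--AI Collaboration\\ by Direct Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI that advises a person over several rounds should seldom discard a correct answer the person holds, and should often supply one the person lacks. Noorani, Kiyani, Hassani and Pappas proved that an online two-threshold algorithm controls both kinds of error on every sequence of interactions. Their proof, in the tradition of online conformal prediction, spends most of its effort showing that the thresholds stay bounded. We show that this step can be deleted. One chain of three inequalities, read on the day of the $k$-th error, bounds $k$ and gives the full theorem, with no invariant to maintain, no case analysis and no auxiliary lemma. The same chain gives a bound on every window of days, which is the exact worst case for all step sizes up to the reciprocal of the target error rate.
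\end{abstract}

\section{Introduction}

A person who consults an AI about a consequential decision runs two risks. The AI may drop a correct answer that the person had proposed, which is called \emph{counterfactual harm}. It may also fail to offer a correct answer that the person had missed, which is a failure of \emph{complementarity}. Noorani et al.~\cite{multi} let the user define both events for a multi-round dialogue, and control each with a threshold that is updated once per problem, or \emph{day}. Their main result \cite[Theorem~5.2]{multi} says that after $T$ days, with step size $\eta$, each error rate exceeds its target by at most $(1+\eta)/(\eta T)$, whatever the human does.

The usual route to such a result bounds the number of errors in terms of the \emph{final} threshold. Nothing is known about that threshold in advance, so a second argument must follow its trajectory and bound it. We look instead at the threshold \emph{in force when an error is made}. This one needs no such argument: it lies below the score of the label it has just excluded, and scores are at most one.

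Our contributions are the following.

\emph{(i) A simpler proof.}
Write $\tau_t$ for the harm threshold and $\varepsilon$ for its target. If the $k$-th harm error falls on day $t\le T$, then
\[
\eta\,(k-1-\varepsilon T)\;\le\;\tau_t\;<\;\text{score of the excluded true label}\;\le\;1.
\]
Solving for $k$ gives the theorem, with its original hypotheses and constant. The statement is in Section~\ref{sec:alg}, and Appendix~\ref{app:main} justifies each inequality from the definitions.

\emph{(ii) Sharpness.}
Proposition~\ref{prop:sharp} shows that the shortcut costs nothing. The same chain applies to any window of days, and rounding it to an integer gives the exact worst case when $\eta\varepsilon\le1$.

\section{Related Works}

We concentrate on how guarantees of this type have been proved.

\textbf{Collaborative Prediction Sets.}
The two-threshold construction was introduced for a single round in \cite{single}. The multi-round model, algorithm and theorem treated here are all due to \cite{multi}. The two elementary facts that we use, called accounting and safety in Section~\ref{sec:background}, also appear in their proof. Our contribution is to apply the two on the same day, so that the rest of that proof is not needed.

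\textbf{Online Conformal Prediction and Risk Control.}
Combining a summed update with a bound on the iterates goes back, in this area, to Gibbs and Cand\`es~\cite{aci}. Angelopoulos, Cand\`es and Tibshirani \cite[Propositions~1 and~2]{pid} streamline the argument into a two-case induction on the cumulative excess error, which for their quantile tracker is the threshold divided by $\eta$. Lekeufack et al.\ \cite[Theorem~1]{cdt} bound their parameter by a contradiction at the first violation. Closest to our argument is the proof of Yeh et al.\ \cite[Theorem~B.1]{yeh}, which uses a last-index argument in place of induction, but still bounds the state at the horizon and then substitutes that bound. These works also cover two-sided guarantees or more general losses, which we do not address.

\textbf{Mistake Bounds and Rate Regulation.}
Bounding one quantity from both sides at the $k$-th mistake is the pattern of Novikoff's perceptron proof~\cite{novikoff}, and we borrow it. The threshold update is also a leaky-bucket recursion, for which window bounds of the form ``rate times length plus burst'' are classical~\cite{netcal}. An integer-valued error bound for unprojected adaptive conformal inference is noted by Liu~\cite{liu}. We therefore offer Proposition~\ref{prop:sharp} as a check on the proof, and do not claim it as a new kind of guarantee.

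\section{Background: The Bounded-Threshold Argument}\label{sec:background}

This section recalls the existing argument for comparison only. Nothing later depends on it. Consider error indicators $E_t\in\{0,1\}$ and a threshold with $\tau_1=0$ and $\tau_{t+1}=\max\{0,\tau_t+\eta(E_t-\varepsilon)\}$. The proof in \cite{multi} establishes three facts.

\paragraph{Accounting.} Summing the updates gives $\eta\sum_{t\le T}(E_t-\varepsilon)\le\tau_{T+1}$.

\paragraph{Safety.} By the form of the prediction sets, no error occurs on a day with $\tau_t\ge1$.

\paragraph{Stability.} For every $t$, one has $\tau_t\le1+\eta$.

\medskip
Stability is then substituted into accounting. The first two facts are read off the definitions, whereas the third is a claim about the whole trajectory. In \cite{multi} it is proved by induction with two cases: a threshold below one rises by at most $\eta$, and a threshold at or above one cannot rise. The method of \cite{yeh}, transferred to this setting, would locate the last rise if there is one, bound the overshoot after it, and carry that bound to day $T+1$ by monotonicity.

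Our proof uses accounting and safety alone. It does not examine the threshold at any time after the error being counted.

\section{Problem Formulation: Multi-Round Collaboration}

We restate the model of \cite{multi} in its original notation.

\subsection{Interaction Protocol}

Day $t=1,2,\dots$ brings a problem whose answer $y_t\in\mathcal Y$ is hidden until the day ends. The dialogue lasts $N_t$ rounds, as decided by the human. In round $r$ the human offers a set $H_{t,r}\subseteq\mathcal Y$ and the AI returns a set $C_{t,r}\subseteq\mathcal Y$, each accompanied by arbitrary text. We write $H_{t,1:r}=(H_{t,1},\dots,H_{t,r})$, and $\mathcal T_{t,r}$ for the transcript from which the AI computes $C_{t,r}$. Problems, messages, human sets and stopping times may all depend on the past in any way. The label space may also vary with $t$, with no change to what follows.

\subsection{User-Defined Collaboration Requirements}

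The user supplies two rules, $R^{\CH}$ and $R^{\Comp}$, with values in $\{0,1\}$. A rule $R$ \emph{triggers} for label $y$ at round $r$ when $R(y,H_{t,1:N_t},r)=1$. A day counts as an error for a rule if the AI omits the true label at some round where the rule triggers for that label:
\[
E_t^{\bullet}=\max_{1\le r\le N_t}R^{\bullet}(y_t,H_{t,1:N_t},r)\,\mathbf 1\{y_t\notin C_{t,r}\},
\qquad \bullet\in\{\CH,\Comp\}.
\]
The target frequencies of the two errors are $\varepsilon\in(0,1)$ and $\delta\in(0,1)$, respectively.

\section{Algorithm and Guarantees}\label{sec:alg}

We now describe the algorithm of \cite{multi} and state its guarantee. Since later rounds are not yet known, the algorithm replaces each rule $R$ by its \emph{online activation} $\bar R(y,H_{t,1:r}):=R(y,H_{t,1:r},r)$.

\begin{assumption}\label{ass}
Both rules satisfy $R(y,H_{t,1:N_t},r)\le\bar R(y,H_{t,1:r})$ for every label, transcript and round $r\le N_t$.
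\end{assumption}

Given a score $s$ with values in $[0,1]$, the AI outputs
\begin{equation}\label{eq:set}
C_{t,r}=\Bigl\{y\in\mathcal Y:\ s(\mathcal T_{t,r},y)\le
\tau_t\,\bar R^{\CH}(y,H_{t,1:r})+\lambda_t\,\bar R^{\Comp}(y,H_{t,1:r})\Bigr\}.
\end{equation}
After seeing $y_t$, it sets
\begin{equation}\label{eq:update}
\boxed{\;
\begin{aligned}
\tau_{t+1}&=\max\{0,\ \tau_t+\eta(E_t^{\CH}-\varepsilon)\},\\
\lambda_{t+1}&=\max\{0,\ \lambda_t+\eta(E_t^{\Comp}-\delta)\}.
\end{aligned}\;}
\end{equation}

\begin{theorem}[Noorani et al.~\cite{multi}]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta>0$, and start from $\tau_1=\lambda_1=0$. On every sequence of interactions and for all $T\ge1$,
\[
\frac1T\sum_{t=1}^TE_t^{\CH}\le\varepsilon+\frac{1+\eta}{\eta T},
\qquad
\frac1T\sum_{t=1}^TE_t^{\Comp}\le\delta+\frac{1+\eta}{\eta T}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

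\begin{remark}
The proof does not contain stability in disguise, because it remains valid in two situations where stability is false. First, it uses \eqref{eq:update} only with ``$\ge$'' in place of ``$=$''. An operator may therefore raise either threshold by any amount between days. Second, to bound the number of errors it suffices to take $k$ to be that number, so the bound $s\le1$ is needed for just one score, the one missed at the last error. Earlier scores could be arbitrarily large, and could drive both the threshold and the cumulative excess error arbitrarily high along the way.
\end{remark}

Starting the count on an arbitrary day gives the following refinement, proved in Appendix~\ref{app:sharp}.

\begin{proposition}[Windows and sharpness]\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, any $n\ge1$ consecutive days contain at most
\[
M(n):=\min\Bigl\{n,\ \bigl\lceil\varepsilon(n-1)+1/\eta\bigr\rceil\Bigr\}
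\]
counterfactual-harm errors. If $\eta\varepsilon\le1$, there is an instance with $\sum_{t\le T}E_t^{\CH}=M(T)$ for every $T\ge1$. Both claims hold for complementarity with $\delta$ in place of $\varepsilon$.
\end{proposition}

\section{Discussion and Future Work}

The guarantee of \cite{multi} follows from the observation that past errors push a threshold up, while a new error requires it to be below one. The earlier proofs were already short, and the saving is one step. It is, however, the only step that was not a direct reading of the definitions.

The argument relies on errors being binary and on the step size being constant, so that every error contributes the same amount. It says nothing about the size of the prediction sets. Bounding that size in the multi-round model, where the sets themselves influence the human, is a natural next question.

\appendix
\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

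\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two bounds are symmetric, so consider counterfactual harm. Suppose the $k$-th error occurs on day $t\le T$, at a round $r$ where $R^{\CH}$ triggers for $y_t$ and $y_t\notin C_{t,r}$. Then
\begin{equation}\label{eq:chain}
\eta\,(k-1-\varepsilon T)\;\le\;\tau_t\;<\;s(\mathcal T_{t,r},y_t)\;\le\;1.
\end{equation}
The first inequality holds because, from $\tau_1=0$, the updates before day $t$ have added $\eta$ exactly $k-1$ times and subtracted $\eta\varepsilon$ at most $T$ times, and taking a maximum with $0$ never lowers a number. The second holds because the score of $y_t$ exceeds its cutoff in \eqref{eq:set}, and this cutoff is at least $\tau_t$, since $\bar R^{\CH}(y_t,H_{t,1:r})=1$ by Assumption~\ref{ass} and $\lambda_t\ge0$.

So there can be a $k$-th error by day $T$ only if $k<\varepsilon T+(1+\eta)/\eta$. Dividing by $T$ gives the claim.
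\end{proof}

\subsection{Windows and Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the window begin on day $a$, and let its $k$-th harm error fall on day $t$. At most $n-1$ updates separate these days, and $\tau_a\ge0$, so the reasoning for \eqref{eq:chain} gives
\[
\eta\bigl(k-1-\varepsilon(n-1)\bigr)\le\tau_t<1.
\]
The integer $k-1$ is thus strictly below $\varepsilon(n-1)+1/\eta$. Since also $k\le n$, we get $k\le M(n)$.

For sharpness, take the rules used in the experiments of \cite{multi},
\[
R^{\CH}=\mathbf 1\{y\in H_{t,r}\},\qquad
R^{\Comp}=\mathbf 1\{y\notin H_{t,r}\}\,\mathbf 1\{r=N_t\},
\]
which satisfy Assumption~\ref{ass}. Let $N_t=1$, $H_{t,1}=\{y_t\}$ and $s\equiv1$. Then $E_t^{\CH}=1$ exactly when $\tau_t<1$. The threshold falls only from values at least $1\ge\eta\varepsilon$, so the maximum with $0$ has no effect on it. Writing $S_t=\sum_{u\le t}E_u^{\CH}$, we obtain $\tau_t=\eta\bigl(S_{t-1}-\varepsilon(t-1)\bigr)$.

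If all of the first $T$ days are errors, then $S_T=T\ge M(T)$. Otherwise let $m\le T$ be the last error-free day. From $\tau_m\ge1$,
\[
S_T=S_{m-1}+(T-m)\ge\varepsilon(m-1)+1/\eta+(T-m)\ge\varepsilon(T-1)+1/\eta,
\]
and as $S_T$ is an integer, again $S_T\ge M(T)$. With the upper bound, $S_T=M(T)$. For complementarity, repeat both arguments with $\lambda_t$ and $\delta$, choosing $H_{t,1}$ to omit $y_t$.
\end{proof}

\end{document}
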